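\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\la}{\leftarrow}
\newcommand{\key}{\mathit{key}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\eq}{\mathit{eq}}

\title{A Short Proof of Datalog Rewritability\\ over Extended ER Schemata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended Entity-Relationship schemata give rise to key and inclusion
dependencies that interact with each other. Cal\`\i\ and Martinenghi showed
that, for a database consistent with such dependencies, a Datalog program
computes the certain answers to a conjunctive query, infinite models being
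allowed. Their program simulates the chase to a depth that depends on the
data. We give a short, elementary proof that needs no bound on the chase: one
inference rule builds the program, and one extension lemma shows that it is
complete. The same program serves all consistent databases, with attributes
and with relationships of any arity. We then deduce the correctness of the
original program, which is defined for schemata without attributes, at a depth
computable from the query, the schema and the size of the largest connected
part of the data. An example shows that the closed formula originally given
for this depth is too small.
\end{abstract}

\noindent\textbf{Keywords:} Extended ER model, Certain answers, Query
rewriting, Datalog

\section{Introduction}

A schema in the Entity-Relationship model~\cite{Chen76} says more about a
domain than the stored data usually do. If every employee must work in a
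department, then a department exists for each employee, whether or not it has
been recorded. A query over such incomplete data should return its
\emph{certain answers}, which hold however the data are completed in
accordance with the schema.

Cal\`\i\ and Martinenghi~\cite{CM10} study this problem for \emph{Extended
Entity-Relationship (EER)} schemata. These allow mandatory and functional
participation, and is-a between entities and between relationships. In
outline, the setting is the following.
\begin{compactitem}
\item An EER schema is represented by a set $\Sigma$ of keys and inclusion
dependencies, called \emph{conceptual dependencies (CDs)}.
\item A finite database $D$ is given, which can be extended to a possibly
infinite model of $\Sigma$.
\item A conjunctive query $q$ is to be rewritten into a Datalog query that
returns, on $D$, the certain answers to $q$.
\end{compactitem}
The central theorem of~\cite[Section~5.2]{CM10} provides such a rewriting. The
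difficulty is that inclusion dependencies invent values, which keys may then
merge with existing ones. The proof in~\cite{CM10} estimates how far these
merges carry a constant through the chase, passes to a chase with explicit
equalities and to a logic program with function symbols, and finally encodes
terms of bounded depth in predicate names. The depth, and hence the rewriting,
depends on the number $\lambda_D$ of facts in the largest connected part of
$D$.

Our proof performs all merges in advance, on rule bodies of bounded size, and
records their effects as Datalog rules. In an instance that satisfies these
rules, a missing tuple can be supplied without merging any existing values: if
the new tuple clashed with an old one on a key, a rule would already have
supplied it. A model is then obtained as an increasing union. The results are
as follows.
\begin{compactenum}[\itshape (a)]
\item From a set of CDs and a conjunctive query we compute one Datalog query
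that returns the certain answers on every consistent database
(Theorem~\ref{thm:main}). Attributes are included, and $\lambda_D$ plays no
role. The whole proof is in Sections~\ref{sec:finite},
\ref{sec:construction} and~\ref{sec:correctness}.
\item We deduce the theorem in its original form, for the particular program
of~\cite{CM10} and thus for schemata without attributes
(Theorem~\ref{thm:depth}). The depth is computable from the query, the schema
and $\lambda_D$. It is not the closed formula found in the proof
in~\cite{CM10}, which Example~\ref{ex:primes} refutes.
\end{compactenum}
Saturating a finite set of Datalog rules is a known technique for guarded
dependencies~\cite{BBC18,Kap19}, and the binary case of~\textit{(a)} is covered
by work on description logics~\cite{EOSTX12}. Our addition is the short
argument that accommodates keys at any arity.

Sections~\ref{sec:prelim} and~\ref{sec:model} fix the notation and the
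dependencies. Section~\ref{sec:finite} presents the finite chase that the
construction uses, and Section~\ref{sec:rewriting} builds the rewriting and
proves the theorems. Section~\ref{sec:discussion} compares the proof with
earlier work.

\section{Preliminaries and notation}\label{sec:prelim}

A \emph{schema} $\R$ is a finite set of predicates. A \emph{value} is a
constant from an infinite set $\Gamma$, a fresh constant from a disjoint
infinite set $\Gamma_f$, or a variable. An \emph{instance} is a set of atoms,
also called facts, whose arguments are values. A \emph{database} is a finite
instance over $\R$ with values in $\Gamma$.

\paragraph{Integrity constraints.}
A fact $r(t)$ of an instance $I$ \emph{violates} the \emph{inclusion
dependency (ID)} $r[\bar X]\subseteq s[\bar Y]$ if it has no \emph{witness} in
$I$, that is, no fact $s(t')$ with $t'[\bar Y]=t[\bar X]$. Two distinct
$r$-facts \emph{violate} the \emph{key dependency (KD)} $\key(r)=\bar K$ if
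they agree on the positions in $\bar K$. We write $I\models\Sigma$ if no
dependency of $\Sigma$ is violated in $I$.

\paragraph{Homomorphisms and rules.}
A \emph{homomorphism} $h\colon B\to I$ is a map on values that sends each atom
of $B$ to an atom of $I$. We do \emph{not} require it to fix constants. A
\emph{rule} $H\la B$ consists of a finite instance $B$ and an atom $H$ whose
values occur in $B$. All values of a rule are read as variables, and rules
that differ by a renaming are identified. An instance $I$ \emph{satisfies} the
rule if $h(H)\in I$ for all homomorphisms $h\colon B\to I$. A finite set $\Pi$
of rules is a Datalog program, and $\Pi(D)$ is the least instance that
contains $D$ and satisfies $\Pi$.

\paragraph{Queries over incomplete data.}
A \emph{conjunctive query (CQ)} is a Datalog clause $q(\bar X)\la B$, where
$q\notin\R$ and $B$ is over $\R$. It may mention constants of $\Gamma$, which
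denote themselves. Its set of answers on an instance $M$ is written $q(M)$.

\begin{definition}[Certain answers]
A \emph{solution} for a database $D$ is a finite or infinite instance
$M\supseteq D$ over $\R$, with values in $\Gamma\cup\Gamma_f$, such that
$M\models\Sigma$. The database is \emph{consistent} if it has a solution. The
set $\ans(q,\Sigma,D)$ consists of the tuples over $\Gamma$ that lie in $q(M)$
for every solution $M$.
\end{definition}

The hypothesis in~\cite{CM10} is that the chase of $D$ exists, meaning that
the process of repairing all violations, starting from $D$, does not fail. Its
result is then a solution, so this hypothesis implies consistency.

\section{The Conceptual Dependencies}\label{sec:model}

The predicates that represent an EER schema are of three kinds.
\emph{Entities} $e,e'$ are unary. \emph{Relationships} $r,s$ have arity at
least~2. Each \emph{attribute} $a$ has an \emph{owner} $p$, which is an entity
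or a relationship; if $p$ has arity $n$, then $a$ has arity $n+1$. Every
dependency in a set of CDs~\cite[Section~3]{CM10} has one of the following
forms.
\begin{compactenum}[\itshape (1)]
\item \emph{Is-a and typing:} $e[1]\subseteq e'[1]$, or $r[i]\subseteq e[1]$,
or $r[1,\dots,n]\subseteq s[j_1,\dots,j_n]$, where $r$ and $s$ have arity $n$
and $j_1,\dots,j_n$ is a permutation of $1,\dots,n$.
\item \emph{Ownership:} $a[1,\dots,n]\subseteq p[1,\dots,n]$, where $p$ owns
$a$.
\item \emph{Mandatory attribute:} $p[1,\dots,n]\subseteq a[1,\dots,n]$, where
$p$ owns $a$.
\item \emph{Mandatory participation:} $e[1]\subseteq r[i]$.
\item \emph{Keys:} $\key(r)=\{j\}$, or $\key(a)=\{1,\dots,n\}$. A relationship
may have several keys.
\end{compactenum}
We use nothing about CDs beyond this list. From now on, a set $\Sigma$ of CDs
over $\R$ is fixed.

The IDs of forms (1) and (2) invent no values and can be written as rules. For
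an ID $\sigma$ of form (3) or (4), and an atom $F$ with the predicate on its
left-hand side, let $\sigma(F)$ be the most general witness:
\[
\sigma(p(\bar c))=a(\bar c,z),\qquad
\sigma(e(c))=r(z_1,\dots,z_{i-1},c,z_{i+1},\dots,z_n).
\]
Here the $z$'s are distinct values that do not occur in the instance at hand.

\begin{example}\label{ex:path}
We take a schema from~\cite{Mar13}. The binary relationship $r$ has both
components in the entity $e$, and the binary relationship $s$ has both
components in $e'$. In addition,
\[
e[1]\subseteq r[1],\qquad r[1,2]\subseteq s[1,2],\qquad \key(s)=\{1\}.
\]
Let $D=\{e(1),s(1,2),\dots,s(m-1,m)\}$. In any solution, $1$ has an
$r$-successor, and the key forces it to be $2$. So $e(2)$ holds, and likewise
$e(3),\dots,e(m)$. The depth at which the chase finds $e(m)$ grows with $m$.
\end{example}

\section{Reasoning with a Finite Chase}\label{sec:finite}

Let $\Pi$ be a finite set of rules. An instance is \emph{closed} (for $\Pi$)
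if it satisfies $\Pi$ and the KDs of $\Sigma$. For an atom $H$ whose values
occur in $B$, we write $B\models_\Pi H$ if every homomorphism from $B$ to a
closed instance $K$ sends $H$ into $K$. The classical chase without value
invention~\cite{MMS79} decides this relation. We include the argument.

\begin{lemma}\label{lem:closure}
From a finite instance $B$ one can compute a closed instance $B^*$, whose
values are among those of $B$, and a homomorphism $\eta\colon B\to B^*$ such
that every homomorphism $h$ from $B$ to a closed instance $K$ satisfies
$h\circ\eta=h$ and $h(B^*)\subseteq K$. We may require $\eta$ to fix one
chosen value. Moreover, $B\models_\Pi H$ if and only if $\eta(H)\in B^*$.
\end{lemma}

\begin{proof}
Start from $B$ and repeat two steps while possible. If a rule is violated, add
the missing atom. If two atoms violate a KD, take a position where they hold
values $u\neq v$ and replace one by the other everywhere, never replacing the
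chosen value. No value is invented, so there are finitely many replacements,
and finitely many additions before and after each. Let $B^*$ be the result,
and $\eta$ the composition of the replacements.

If $h$ maps the current instance into a closed $K$, then it maps an added atom
into $K$, and it satisfies $h(u)=h(v)$ at a replacement. Induction gives the
first claim. If $B\models_\Pi H$, then $\eta(H)\in B^*$ because $B^*$ is
closed. Conversely, $\eta(H)\in B^*$ gives $h(H)=h(\eta(H))\in K$.
\end{proof}

\section{Answering Queries by Saturation}\label{sec:rewriting}

\subsection{Construction of the rewriting}\label{sec:construction}

Let $q$ be a CQ with $k$ variables. Until Theorem~\ref{thm:main} we assume
that $q$ has no constants, so that it is a rule.

\begin{definition}[Local and goal rules]
A rule is \emph{local} if
\begin{compactenum}[\itshape (i)]
\item its body consists of one entity or relationship atom, the \emph{guard},
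and any number of entity atoms on values of the guard; and
\item its head is an entity atom, or a relationship atom whose argument list
is a permutation of that of the guard.
\end{compactenum}
A \emph{goal rule} has head predicate $q$, a body over $\R$, and at most $k$
values. In both kinds of rule, a value may be repeated within an atom.
\end{definition}

\begin{definition}[Rewriting]\label{def:rewriting}
Let $\Pi$ initially consist of $q$ and the IDs of forms (1) and (2). Apply the
following inference for as long as it yields a new rule.
\begin{quote}
Add to $\Pi$ a local or goal rule $H\la B$ if
$B\cup\{\sigma(F)\}\models_\Pi H$ for some $F\in B$ and some
$\sigma\in\Sigma$ of form (3) or (4).
\end{quote}
\end{definition}

There are finitely many local and goal rules, and Lemma~\ref{lem:closure}
decides the condition, so this is a terminating algorithm. From now on $\Pi$
denotes its output. Each rule of $\Pi$ is a local rule, a goal rule, or an
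ownership rule $p(\bar X)\la a(\bar X,Y)$.

\begin{example}
In Example~\ref{ex:path}, take $B=\{s(X,Y),e(X)\}$ and add the witness
$r(X,Z)$. The finite chase derives $s(X,Z)$ and merges $Z$ with $Y$. Hence
$\Pi$ contains $r(X,Y)\la s(X,Y),e(X)$. Together with $e(Y)\la r(X,Y)$, this
rule carries $e$ along paths of any length. For the query
$q(X)\la s(X,Y),s(Y,Z)$, one inference yields $q(X)\la s(X,Y),e(Y)$, and a
second one, using this rule, yields $q(X)\la e(X)$.
\end{example}

\subsection{Correctness of the rewriting}\label{sec:correctness}

\begin{lemma}[Soundness]\label{lem:sound}
If $M$ is an instance over $\R$ and $M\models\Sigma$, then
$\hat M=M\cup\{q(t)\mid t\in q(M)\}$ is closed.
\end{lemma}

\begin{proof}
The instance $\hat M$ satisfies the KDs and the initial rules. Suppose it is
closed for the rules obtained so far, and $H\la B$ is added next. As
$M\models\sigma$, every homomorphism $h\colon B\to\hat M$ extends to
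$B\cup\{\sigma(F)\}$. Therefore $h(H)\in\hat M$.
\end{proof}

For completeness, we show that a violated ID can be repaired by adding facts
only, and without creating an answer among the existing values.

\begin{lemma}[Extension]\label{lem:extension}
Let $I$ be a finite closed instance in which a fact $F$ violates an ID
$\sigma\in\Sigma$. Then there is a finite closed instance $I'\supseteq I$ that
contains a witness for $F$ and $\sigma$, and in which every $q$-fact outside
$I$ has a value that does not occur in $I$.
\end{lemma}

\begin{proof}
As $I$ is closed, $\sigma$ has form (3) or (4). Let $N=\sigma(F)$. Call a
value \emph{old} if it occurs in $I$, and \emph{new} otherwise. We define a
set $T\subseteq I$ and a set $J$ of facts to be added.
\begin{compactitem}
\item For form (3), let $T=\{F\}$ and $J=\{N\}$.
\item For form (4), let $\sigma$ be $e[1]\subseteq r[i]$ and $F=e(c)$. Let $T$
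be the set of all entity facts about $c$ in $I$. Let $J$ be $(T\cup\{N\})^*$,
computed with $\eta(c)=c$, without its $q$-facts.
\end{compactitem}
In both cases $J$ contains the required witness, namely $N$ or $\eta(N)$, and
the old values of $J$ are those of $F$. We shall use the following property
three times.
\begin{quote}
$(*)$\quad If $H\la B$ is a local or goal rule with $T\subseteq B\subseteq I$
and $B\cup J\models_\Pi H$, then $H\in I$.
\end{quote}
To see this, note that a homomorphism from $B\cup\{N\}$ to a closed instance
also maps $J$ into that instance, trivially for form (3) and by
Lemma~\ref{lem:closure} for form (4). So $B\cup\{N\}\models_\Pi H$. By
Definition~\ref{def:rewriting}, the rule $H\la B$ is in $\Pi$, and $I$
satisfies it.

We first show that $I\cup J$ satisfies the local rules, the ownership rules
and the KDs. For form (3), write $N=a(\bar c,z)$. No local rule mentions $a$.
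The ownership rule derives $F$ from $N$, and $F$ is present. A KD on $a$ still
holds, because $I$ has no fact $a(\bar c,\cdot)$. The next two steps treat
form (4), where $I$ and $J$ each satisfy these rules and the KDs.

\smallskip\noindent
\emph{Local and ownership rules.} We have $T\subseteq J$. Conversely, every
entity fact about $c$ in $J$ lies in $I$, by $(*)$ with $B=T$. So $I$ and $J$
have the same entity facts about their only common value. The body of a local
or ownership rule is one atom together with entity atoms on its values. Hence
any image of it in $I\cup J$ lies entirely in $I$ or entirely in $J$, and the
image of the head lies there too.

\smallskip\noindent
\emph{Keys.} Write $\eta(N)=r(\bar y)$, so that $y_i=c$. The set $J$ has no
attribute facts, and the argument lists of its relationship facts are
permutations of each other. Indeed, this holds for $T\cup\{N\}$, and it is
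preserved by applying a rule of $\Pi$ and by replacing a value everywhere.

A violation of a KD in $I\cup J$ must therefore involve a relationship $s$
with $\key(s)=\{j\}$ and facts $s(\bar b)\in I$ and $s(\bar d)\in J$, where
necessarily $b_j=d_j=c$. Choose a permutation $\pi$ with
$\bar y=(d_{\pi(1)},\dots,d_{\pi(n)})$. Since $y_i=c=d_j$, we can choose it
with $\pi(i)=j$. Put
\[
B=T\cup\{s(\bar b)\},\qquad H=r(b_{\pi(1)},\dots,b_{\pi(n)}).
\]
The rule $H\la B$ is local. Any homomorphism $h$ from $B\cup J$ to a closed
instance $K$ has $h(\bar b)=h(\bar d)$ by the KD, so
$h(H)=h(r(\bar y))\in K$. Thus $H\in I$ by $(*)$. But the $i$-th argument of
$H$ is $b_j=c$, so $F$ already had a witness in $I$, a contradiction.

\smallskip\noindent
\emph{Goal rules.} For either form, let $I'$ be $I\cup J$ together with the
$q$-facts that the goal rules of $\Pi$ derive from it. Since $q$ occurs in no
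body and no KD, $I'$ is closed. Suppose that a goal rule derives a fact $H$
with only old values, and let $C\subseteq I\cup J$ be the image of its body.
We must show that $H\in I$.

This is clear if $C\subseteq I$. Otherwise let $B=T\cup(C\cap I)$. The values
of $B$ are the old values of $C$ together with those of $F$, so they include
the values of $H$. We claim that $B$ has no more values than $C$, hence at
most $k$. For form (3), $C$ contains $N$, and with it all values of $F$. For
form (4), the only value that $B$ can have and $C$ lack is $c$. If $C$ lacks
$c$, then its fact from $J$ has a new value, which $B$ lacks. This proves the
claim, so $H\la B$ is a goal rule. Finally, $C\subseteq B\cup J$ gives
$B\cup J\models_\Pi H$, and $H\in I$ by $(*)$.
\end{proof}

The main result follows by iterating the lemma.

\begin{theorem}\label{thm:main}
From a set $\Sigma$ of CDs and a CQ $q$ over $\R$, one can compute a Datalog
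query that returns $\ans(q,\Sigma,D)$ on every consistent database $D$.
Moreover, a database $D$ is consistent if and only if $\Pi(D)$ satisfies the
KDs, where $\Pi$ is the program of Definition~\ref{def:rewriting} for any CQ
without constants.
\end{theorem}

\begin{proof}
First let $q$ have no constants, and put $I_0=\Pi(D)$. By
Lemma~\ref{lem:sound}, $I_0\subseteq\hat M$ for every solution $M$. So every
$q$-fact of $I_0$ is a certain answer, and $I_0$ satisfies the KDs if $D$ is
consistent.

Conversely, suppose that $I_0$ satisfies the KDs, so that it is closed. Apply
Lemma~\ref{lem:extension} repeatedly, always repairing an oldest violation and
taking the new values from $\Gamma_f$. This gives finite closed instances
$I_0\subseteq I_1\subseteq\cdots$. Their union $U$ satisfies the IDs, since
every violation is eventually repaired. It is closed, since a violation of a
rule or KD involves finitely many facts. So the $\R$-facts of $U$ form a
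solution. If $t$ is a certain answer, then $q(t)\in U$, because $\Pi$ contains
the rule $q$. Every $q$-fact added after $I_0$ has a fresh constant and $t$
has none, so $q(t)\in I_0$.

If $q$ has constants $\bar c$, replace them by new distinguished variables
$\bar Z$. The resulting query $q'(\bar X,\bar Z)$ satisfies $t\in q(M)$ iff
$(t,\bar c)\in q'(M)$. So it suffices to rewrite $q'$ and add the clause
$q(\bar X)\la q'(\bar X,\bar c)$. Finally, if predicates of $\R$ are not
allowed in rule heads, as in~\cite{CM10}, replace each by a copy and add a
rule that loads the copy from $D$.
\end{proof}

\subsection{Data complexity}

In~\cite{CM10}, polynomial data complexity is stated for bounded $\lambda_D$.
That restriction can now be dropped.

\begin{proposition}
For a fixed set of CDs and a fixed CQ, one can decide whether $D$ is
consistent, and if so compute its certain answers, in time polynomial in the
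size of $D$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to evaluate a fixed Datalog program on
$D$ and to check the KDs on the result.
\end{proof}

\subsection{The depth-bounded rewriting}\label{sec:depth}

The theorem of~\cite{CM10} is phrased for one particular program, and we now
recover it in that form. As in~\cite[Section~5]{CM10}, the schema has no
attributes. The \emph{connected parts} of $D$ are the components of the graph
that joins two facts when they share a constant.

We first recall the program. For each predicate $r$, chase a fact $r(\bar c)$
with distinct constants by the IDs alone, adding a witness for each violation
in turn. The result $C_r$ satisfies the IDs. It is a tree, possibly infinite,
in which each added fact is a child of the fact that required it. Write
$f_{\sigma,j}(t)$ for the value invented in position $j$ when $\sigma$ is
applied to a fact $e(t)$. For a depth $\delta$, the program $P_\delta$
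consists of
\begin{compactenum}[\itshape (a)]
\item the clause $\mathit{child}\la\mathit{parent}$ for each arc in the first
$\delta$ levels of each $C_r$, with $\bar c$ read as variables;
\item clauses making a predicate $\eq$ an equivalence relation on the
arguments of the derived facts;
\item $\eq(X_i,Y_i)\la r(\bar X),r(\bar Y),\eq(X_j,Y_j)$ for each KD
$\key(r)=\{j\}$ and each $i\neq j$;
\item the query $q_{\eq}$, obtained from $q$ by replacing each occurrence of a
term $u$ in the body by a new variable $X$ and adding $\eq(X,u)$.
\end{compactenum}
A ground term is a string of unary function symbols applied to a constant. The
variables in (a) range over constants. Those in (b)--(d) range over terms
whose string is empty or occurs in (a). Only finitely many strings arise, and
moving them into the predicate names gives the Datalog program
of~\cite[Section~5.2]{CM10}.\footnote{We give the constants of $q$ the empty
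string, a point that is left implicit in~\cite{CM10}.} This is only a change
of notation, so we keep the terms. Let $P_\delta(D)$ be the set of tuples of
constants derived for $q_{\eq}$. It grows with both $\delta$ and $D$.

\begin{theorem}\label{thm:depth}
From a schema $\R$ without attributes, a set $\Sigma$ of CDs, a CQ $q$ and a
number $\lambda$, one can compute a number $\delta_M$ such that
$P_\delta(D)=\ans(q,\Sigma,D)$ for all $\delta\geq\delta_M$ and all consistent
databases $D$ with $\lambda_D\leq\lambda$.
\end{theorem}

\begin{proof}
\emph{Every depth is sound.} Given a solution $M$, interpret the symbols
$f_{\sigma,j}$ by functions that select witnesses in $M$, and $\eq$ by
equality. Then (a)--(c) are true in $M$, and $q_{\eq}$ is equivalent to $q$.
Hence $P_\delta(D)\subseteq q(M)$, and $\eq$ is never derived between distinct
constants.

\emph{Each consistent $D$ has a sufficient depth.} For each $r(\bar t)\in D$,
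substitute $\bar t$ for $\bar c$ in $C_r$, and let $C$ be the union of the
results. It contains $D$ and satisfies the IDs. Let $\approx$ be the least
equivalence relation on the terms of $C$ that is closed under (c). Every fact
of $C$ and every pair in $\approx$ is derived by $P_\delta$ for large
$\delta$. In particular, $\approx$ keeps the constants apart. The quotient
$C/{\approx}$ satisfies the IDs and, by (c), the KDs. It is thus a solution,
once each class is named by its constant or, if it has none, by a fresh
constant. A certain answer therefore comes from a match of $q$ in
$C/{\approx}$. Choosing a preimage in $C$ for each matched fact, and a
representative for each class (its constant, if any), gives a match of
$q_{\eq}$. This match uses finitely many facts and pairs, so $P_\delta$ finds
it for large $\delta$. There are finitely many certain answers, so one depth
finds them all.

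\emph{The depth can be chosen uniformly.} Let $k$ be the number of variables
and constants of $q$, and consider the program of Theorem~\ref{thm:main}. The
body of a local rule is connected. By induction, each $\R$-fact derived from
$D$ is therefore derived from a single connected part. A match of a goal rule
has at most $k$ values, so it involves at most $k$ parts. Hence every certain
answer on $D$ is a certain answer on a subset of $D$ with at most $k\lambda$
facts.

Up to renaming the constants that are not in $q$, there are finitely many
databases with at most $k\lambda$ facts. Use Theorem~\ref{thm:main} to select
the consistent ones and compute their certain answers. Increase $\delta$ until
$P_\delta$ returns all of these answers, which happens by the previous step,
and call this depth $\delta_M$. The theorem follows from soundness and the
monotonicity of $P_\delta(D)$.
\end{proof}

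The level bound of~\cite[Section~5.1]{CM10} is stated as the existence of a
number that depends on $q$, $\Sigma$, $\R$ and $\lambda_D$, as ours does. Its
proof, however, arrives at the value
\[
|\R|\cdot(1+|\R|\cdot W!)\cdot(\lambda_D+|q|-1),
\]
where $W$ is the maximum arity. Theorem~\ref{thm:depth} is false with this
value, as the familiar device of cycles of prime lengths shows.

\begin{example}\label{ex:primes}
Let $p$ range over the eight primes up to $19$, whose sum is $77$ and whose
product is $L=9\,699\,690$. Take a binary relationship $s$ on an entity $e$,
with $\key(s)=\{1\}$. For each $p$ and each residue $j$ modulo $p$, take an
entity $e_{p,j}$ and a relationship $r_{p,j}$ from $e_{p,j}$ to $e_{p,j+1}$,
with $e_{p,j}[1]\subseteq r_{p,j}[1]$ and $r_{p,j}[1,2]\subseteq s[1,2]$. Let
$D$ consist of the eight facts $e_{p,0}(0)$, and let $q$ be the Boolean query
with the eight atoms $e_{p,p-1}(X)$.

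By the key, every solution has an infinite sequence of $s$-steps from $0$
whose $t$-th element lies in $e_{p,\,t\bmod p}$ for all $p$. So $q$ is
certainly true, with $t=L-1$. One solution consists of the facts $e(t)$,
$s(t,t+1)$, $e_{p,\,t\bmod p}(t)$ and $r_{p,\,t\bmod p}(t,t+1)$ for all $p$
and all $t\geq0$. In it, $q$ has no match with $X<L-1$. Interpret every
function symbol as the successor function. Then all facts derived by
$P_\delta$ are true in this solution, and their terms denote numbers at most
$\delta$. So $P_\delta$ misses the answer whenever $\delta<L-1$. Yet
$|\R|=156$, $W=2$ and $\lambda_D=|q|=8$, so the formula gives only
$156\cdot313\cdot15=732\,420$.
\end{example}

\section{Discussion}\label{sec:discussion}

\paragraph{Summary of results.}
On consistent databases, the certain answers to a CQ under CDs are computed by
a Datalog program that depends only on the query and the schema. The proof
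uses a terminating chase, one inference rule, and an increasing sequence of
closed instances. The interaction between keys and invented values is settled
in one step of Lemma~\ref{lem:extension}. The correctness of the depth-bounded
program, at a computable depth, is a consequence.

\paragraph{Related work.}
The problem, the class of CDs and the program $P_\delta$ are due to Cal\`\i\
and Martinenghi~\cite{CM10}. Martinenghi~\cite{Mar13} showed, with
Example~\ref{ex:path}, that the relevant depth of the chase must depend on the
data. This is compatible with Theorem~\ref{thm:main}, where recursion through
local rules takes the place of depth. Query answering under arbitrary KDs and
IDs is undecidable~\cite{CLR03}. Cal\`\i, Gottlob and Pieris~\cite{CGP12}
treat \emph{separable} ER schemata, in which the keys do not interact with the
other constraints. We make no such assumption.

Our construction is closest to the Datalog rewritings of guarded
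tuple-generating dependencies, studied by Marnette~\cite{Mar12} and by
B\'ar\'any, Benedikt and ten Cate~\cite{BBC18}. From the latter we take the
idea of a program made of entailed guarded rules and unguarded goal rules.
Definition~\ref{def:rewriting} is a variant of the simple saturation presented
by Kappelmann~\cite{Kap19}; see also~\cite{AB22,BBGKM22}. The completeness
proofs for those saturations reorder the chase into a one-pass form. Keys are
not guarded, and these results on guarded dependencies do not cover keys that
interact with the IDs.

The closest result with such interaction is the rewriting for
Horn-$\mathcal{SHIQ}$ by Eiter et al.~\cite{EOSTX12}. It is independent of the
data and covers CDs whose predicates have arity at most two. It already
contains the idea of a rule that transfers an existential requirement to an
existing neighbour along a functional role, and that of rewriting away the
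query variables matched to invented values. It uses a calculus of several
inference rules, which also derives existential axioms, and a separate
procedure for the query. For CDs, one inference and one lemma replace both,
and they also handle higher arities, where a key can merge values within a
single invented tuple. Hernich et al.~\cite{HLPW18} obtain rewritings into
Datalog with inequality by unravelling, for guarded logics in which counting
is confined to two variables. Finally, the treatment of equality in $P_\delta$
is also known as singularization~\cite{Mar09}, and the quotient in the proof
of Theorem~\ref{thm:depth} is the usual argument for it.

\paragraph{Future work.}
We have made no attempt to keep the program small:
Definition~\ref{def:rewriting} inspects all local and goal rules, and
Theorem~\ref{thm:depth} finds its depth by search. It would be useful to
generate only non-redundant rules, and to determine the least sufficient
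depth. Certain answers over finite models, which differ from those considered
here~\cite{CM10}, are outside the scope of our proof.

\end{document}
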